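\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When the differential equation for geometric movement primitives\\ is sufficient for maximal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider movements of fixed duration along a smooth regular arc $r$, with the boundary data of the motion that accumulates the parameter of $r$ at a constant rate. Polyakov showed that if this uniform motion minimizes the integrated squared $n$-th derivative of position, then $r'\cdot r^{(2n)}=0$. Here we determine, for each of the eight geometric parametrizations that he considered, the orders $n\ge2$ for which the converse holds. For $n=2$ (minimum acceleration) the equation implies that the uniform motion is the unique global minimizer, for every parametrization, dimension and length of the arc. The same is true for $n=3$ (minimum jerk) when the parameter is Euclidean length. In every remaining case there is an analytic solution along which the uniform motion is not even a local minimizer. This includes minimum jerk with the equi-affine arc, the case of the two-thirds power law. For every order, all sufficiently short arcs of a solution are optimal. We also prove optimality of circles and helices of any length for all orders, and decide which logarithmic spirals, parametrized by polar angle, are optimal on all their arcs.
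\end{abstract}

\section*{Introduction}

The timing of drawing movements has been described both by geometry and by optimization. The two-thirds power law \cite{LTV} amounts to motion with constant equi-affine speed \cite{PS}, and arcs of other geometries have also been used to account for timing \cite{BFBF}. The minimum-jerk model \cite{FH}, its version for a prescribed path \cite{TJ} and its analogues of other orders \cite{RF} select the smoothest motion instead. Paths on which the two descriptions agree have been proposed as geometric movement primitives.

Polyakov, Stark, Drori, Abeles and Flash \cite{PSDAF} derived a differential equation that such paths must obey in the case of jerk. Polyakov \cite{P} extended it to every order $n$ and every geometric parametrization, and listed solutions in several geometries. Among them are the logarithmic spirals found for jerk by Bright \cite{Br}. Orthogonality conditions of the same kind were obtained by Pottmann and Hofer \cite{PH} for splines on surfaces and, as reported in \cite{P}, by Meirovitch for planar jerk. For later work on smoothness and the geometry of the path see \cite{HS,MBF,BBDW}.

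The equation expresses stationarity, and the cost is in general not a convex function of the timing. Its solutions are therefore only candidates. We know of two earlier results on sufficiency, apart from the cases of zero cost. The first is a pair of inequalities for $n=3$, quoted in \cite{P} from the thesis \cite{P06}; see Example \ref{ex:printed}. The second is the convexity, in the squared speed, of time--energy costs along a path \cite{V}. It accounts for those solutions with $n=2$ whose Lagrange multiplier is nonnegative.

This work settles when the equation itself is sufficient. In the positive cases the multiplier may have either sign and the arc may have any length. In the negative cases we construct counterexamples, some of which are curves listed in \cite{P}.

\subsection*{Prerequisites for the mathematical problem}

Throughout, $n\ge2$. An \emph{arc} is a map $r\in C^{2n}(I;\R^L)$ with $r'\neq0$ on a compact interval $I$ of length $T>0$. Its parameter $s$ is the geometric measurement. Primes denote derivatives in $s$ and dots denote derivatives in time $t$. A linear change of time multiplies the cost by a constant, so we let time also range over $I$.

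A \emph{law} is a function $\sigma\in H^n(I)$ with $\dot\sigma>0$ that maps $I$ onto itself. The \emph{uniform law} is $\sigma(t)=t$. A law is \emph{admissible} if it agrees with the uniform law at both ends of $I$, together with its first $n-1$ derivatives. The cost of a law and its excess over the uniform law are
\[
 J(\sigma)=\int_I\Big|\frac{d^n}{dt^n}\,r(\sigma(t))\Big|^2dt,\qquad
 \Delta(\sigma)=J(\sigma)-\int_I|r^{(n)}|^2ds .
\]
We call the arc
\begin{itemize}
\item \emph{optimal} if $\Delta(\sigma)\ge0$ for every admissible law;
\item \emph{strictly optimal} if $\Delta(\sigma)>0$ for every admissible law except the uniform one;
\item \emph{unstable} if there is $\phi\in C_c^\infty(\operatorname{int}I)$ with $\Delta(t+\varepsilon\phi)<0$ for all small $\varepsilon\ne0$.
\end{itemize}
The optimal arcs form the class $\tilde{\mathcal A}_{n,L}$ of \cite{P}. The smaller class $\mathcal A_{n,L}$ consists of the arcs with $\Delta\ge0$ for all laws, admissible or not.

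The main result of \cite{P}, Proposition 1 there, states that arcs of both classes satisfy
\begin{equation}\label{E}
 r'\cdot r^{(2n)}=0 .
\end{equation}
Equivalently, the quantity
\begin{equation}\label{lam}
 \lambda=|r^{(n)}|^2+2\sum_{j=1}^{n-1}(-1)^j\,r^{(n-j)}\cdot r^{(n+j)}
\end{equation}
is constant, since $\lambda'=2(-1)^{n-1}r'\cdot r^{(2n)}$. The systems of \cite{P} consist of \eqref{E} and one of the normalizations in Table \ref{tab}. We write $\times$ for the determinant of two planar vectors and identify the plane with $\mathbb C$ when convenient.

\section*{Methods and Results}

\subsection*{Sufficiency of the equation, general case}

The main result is the following converse, with its exact range.

\begin{prop}\label{main}
Let $r$ be an arc in $\R^L$, with $L$ arbitrary.
\begin{enumerate}
\item[(a)] Let $n=2$. Then $r$ is optimal if and only if it satisfies \eqref{E}, and in that case it is strictly optimal.
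\item[(b)] The same holds for $n=3$ if $|r'|\equiv1$.
\item[(c)] For every $n\ge2$, equation \eqref{E} holds if and only if all sufficiently short subarcs of $r$ are optimal. More precisely, put $v_0=\min|r'|$, $A=\max|r''|$, $F=\max|r^{(2n)}|$. If \eqref{E} holds, then a subarc of parameter length $\ell$ is strictly optimal whenever
\[
 A\ell\le v_0\quad\text{and}\quad 4AF\ell^{2n}<\pi^{2n}v_0^2 .
\]
\end{enumerate}
Parts (a) and (b) cannot be extended to any other case of Table \ref{tab}:
\begin{enumerate}
\item[(d)] For the Euclidean arc and every $n\ge4$, and for each of the other seven measurements and every $n\ge3$, there is an unstable analytic solution of \eqref{E} parametrized by that measurement. It is planar, except in the case of the spatial equi-affine arc.
\end{enumerate}
\end{prop}

Part (c) is proved in Appendix \ref{A}, parts (a) and (b) in Appendix \ref{B}, and part (d) in Appendices \ref{C} and \ref{D}.

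\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|l|}
\hline
Measurement & Normalization & \eqref{E} is sufficient for & Counterexample otherwise\\
\hline
Euclidean & $|r'|=1$ & $n=2,3$ & spiral (\ref{C3})\\
Equi-affine & $r'\times r''=1$ & $n=2$ & $n=3$: \ref{D1}; $n\ge4$: \ref{C3}\\
Equi-center-affine & $r\times r'=1$ & $n=2$ & spiral (\ref{C3})\\
Affine & $ds=\sqrt{\kappa_{ea}}\,ds_{ea}$ & $n=2$ & spiral (\ref{C2})\\
Center-affine & $|r'\times r''|=|r\times r'|$ & $n=2$ & spiral (\ref{C2})\\
Similarity & $r'\times r''=|r'|^2$ & $n=2$ & spiral (\ref{C2})\\
Polar angle & $r\times r'=|r|^2$ & $n=2$ & spiral (\ref{C2})\\
Spatial equi-affine & $\det(r',r'',r''')=1$ & $n=2$ & lifted spiral (\ref{D2})\\
\hline
\end{tabular}
\caption{\small The orders $n\ge2$ for which every solution of \eqref{E} with the given parametrization is optimal. Here $s_{ea}$ and $\kappa_{ea}$ are the equi-affine arc and curvature.}\label{tab}
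\end{table}

Some notes on the proposition.
\begin{enumerate}
\item Any regular timing of a path can serve as its parameter. Part (a) thus says that a regular $C^4$ stationary motion of the minimum-acceleration problem on a path is the only global minimizer with its duration and end velocities.
\item Part (c) is an explicit form of the familiar fact that short extremals minimize. Its role here is to show that \eqref{E} contains every local necessary condition. The failures in (d) cannot be removed by adding a differential equation or inequality that all optimal arcs satisfy.
\item For $n=2$ the class without boundary constraints is also determined. An arc belongs to $\mathcal A_{2,L}$ if and only if it satisfies \eqref{E} and $r'\cdot r''=0$ at both ends. These are the natural end conditions (compare \cite{PH}); see \ref{B1}.
\end{enumerate}

\subsection*{Known candidate curves in different geometries}

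In the cases covered by (d), each long solution has to be examined separately. The next two propositions do this for the principal candidates.

\begin{prop}\label{shapes}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] All arcs of circles and circular helices, parametrized proportionally to length, are strictly optimal. Any number of turns is allowed.
\item[(b)] The spiral $r(s)=e^{(\beta+i)s}$, $\beta>0$, satisfies \eqref{E} if and only if
\[
 \beta=\tan\frac{j\pi}{2n-1}\quad\text{for some } j\in\{1,\dots,n-1\}.
\]
If $j$ is odd, all its arcs are strictly optimal. If $j$ is even, all its sufficiently long arcs are unstable.
\end{enumerate}
\end{prop}

Along $e^{(\beta+i)s}$ the parameter $s$ is the polar angle. The affine, center-affine and similarity arcs grow at the constant rates $\frac13\sqrt{9+\beta^2}$, $\sqrt{1+\beta^2}$ and $1$, respectively \cite{P}. So part (b) applies to all four measurements.

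\begin{prop}\label{jerk}
Let $n=3$, and let $r''_\perp$ be the component of $r''$ orthogonal to $r'$. An arc that satisfies \eqref{E} is strictly optimal if
\[
 \lambda\ge0\quad\text{and}\quad 2\,r'\cdot r'''\le3|r''_\perp|^2\ \text{ on } I .
\]
In particular, a planar solution in equi-affine parametrization is strictly optimal if $\lambda\ge0$ and $\kappa_{ea}\ge0$.
\end{prop}

The last sentence follows from $r'''=-\kappa_{ea}r'$. The proofs are in \ref{B3}, \ref{C1} and \ref{C2}.

\begin{example}\label{ex:bright}
For $n=3$ the equi-affine spiral of \cite{Br,PSDAF} is, up to a similarity, $r=s^{(3+i\sqrt7)/2}$, $s>0$. Here $r'''=-2s^{-2}r'$. By homogeneity $\lambda$ is a multiple of $s^{-3}$, and it is constant, so $\lambda=0$. By Proposition \ref{jerk}, the two-thirds power law gives the unique admissible motion of least jerk on every arc of this spiral.
\end{example}

\begin{example}\label{ex:printed}
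For $n=3$ and the affine arc, \cite{P} lists the spirals with $\beta=\tan(\pi/5)\approx0.727$ and $\beta=\tan(2\pi/5)\approx3.078$. By Proposition \ref{shapes}, the first is optimal on every arc and the second is unstable on long arcs.

The sufficient condition (21) of \cite{P} asks for $\lambda\ge0$ and $9|r'''|^2+2r'\cdot r'''-24r''\cdot r'''\ge0$. For the second spiral $\lambda=0$, again by homogeneity, and the last expression equals
\[
 (1+\beta^2)e^{2\beta s}\big[(1+\beta^2)(9+9\beta^2-24\beta)+2(\beta^2-1)\big]>0 .
\]
Hence that condition is not sufficient in its printed form. It is not homogeneous in $s$ and may be misprinted. Proposition \ref{jerk} is a valid condition of the same type.
\end{example}

\section*{Discussion}

For minimum acceleration, and for minimum jerk at constant Euclidean speed, solving \eqref{E} is the whole task of finding the optimal paths. For minimum jerk combined with the two-thirds power law it is not. Circles and the spiral of Example \ref{ex:bright} are true minimizers, but other solutions of the same system are saddle points. The example in \ref{D1} is a sharp turn that is nearly parabolic at its vertex. Its cost can be lowered by changing the time at which the vertex is passed.

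Some questions remain. In the cases of Proposition \ref{main}(d) we do not describe all long optimal arcs. We have also characterized $\mathcal A_{n,L}$ only for $n=2$.

\appendix

\section{Expressions for the excess cost}\label{A}

\subsection{Arbitrary order; proof of Proposition \ref{main}(c)}

For an admissible law put $w(t)=r(\sigma(t))-r(t)$ and $f=(-1)^nr^{(2n)}$. Then $w\in H_0^n(I)$. Expanding the square and integrating by parts gives
\begin{equation}\label{basic}
 \Delta(\sigma)=\int_I\big(|w^{(n)}|^2+2f\cdot w\big)\,dt .
\end{equation}
If $w\equiv0$, the law is uniform. Indeed, the set where $\sigma(t)=t$ is nonempty and closed, and it is open in $I$ because $r$ is locally injective.

For $\sigma=t+\varepsilon\phi$ with $\phi\in C_c^\infty$, the term of order $\varepsilon$ in \eqref{basic} is $2\varepsilon\int(f\cdot r')\phi$. This recovers the necessity of \eqref{E}. When \eqref{E} holds,
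\begin{equation}\label{Q}
 \Delta(t+\varepsilon\phi)=\varepsilon^2Q(\phi)+o(\varepsilon^2),\qquad
 Q(\phi)=\int_I\big(|(\phi r')^{(n)}|^2+(f\cdot r'')\phi^2\big)\,dt .
\end{equation}
So one function $\phi$ with $Q(\phi)<0$ makes the arc unstable. Dilations of the curve and affine changes of its parameter preserve \eqref{E}, optimality and instability.

Now assume \eqref{E} and take a subarc as in (c). Write $d=\sigma(t)-t$, so that $|d|\le\ell$. Taylor's formula gives $|w-d\,r'|\le Ad^2/2$. Therefore $|w|\ge v_0|d|/2$ and, since $f\cdot r'=0$,
\[
 2|f\cdot w|\le AFd^2\le4AFv_0^{-2}|w|^2 .
\]
Wirtinger's inequality, applied $n$ times, gives $\int|w|^2\le(\ell/\pi)^{2n}\int|w^{(n)}|^2$. By \eqref{basic}, $\Delta>0$ unless $w\equiv0$. The converse follows from necessity on each subarc. \qed

\subsection{Orders two and three}

Write
\[
 V=\dot\sigma,\qquad W=\ddot\sigma,\qquad Z=\dddot\sigma,\qquad v=|r'|,\qquad g_{jk}=r^{(j)}\cdot r^{(k)} .
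\]
In time integrals that contain $V$, $W$ or $Z$, functions of the curve are evaluated at $\sigma(t)$. The mean of $V$ is $1$, so by Jensen's inequality
\begin{equation}\label{jensen}
 \int_I(V^k-1)\,dt\ge0\qquad(k>1),
\end{equation}
with equality only for the uniform law.

\begin{lemma}\label{ident}
Suppose \eqref{E} holds. If $n=2$, then for every law
\begin{equation}\label{id2}
 \Delta=\int_I\Big(v^2W^2+\frac\lambda3(V^4-1)\Big)dt+\frac23\big[g_{12}(V^3-1)\big]_{\partial I},
\end{equation}
and the last term vanishes if the law is admissible. If $n=3$, then for every admissible law
\begin{equation}\label{id3}
 \Delta=\int_I\Big(|r'Z+3r''VW|^2-6g_{13}V^2W^2+\frac\lambda5(V^6-1)\Big)dt .
\end{equation}
\end{lemma}

\begin{proof}
For $n=2$ the integrand of $J$ is
\[
 g_{22}V^4+2g_{12}V^2W+v^2W^2=v^2W^2+\big(g_{22}-\tfrac23g_{12}'\big)V^4+\tfrac23\tfrac d{dt}(g_{12}V^3),
\]
and $g_{22}-\frac23g_{12}'=\frac13(g_{22}-2g_{13})=\lambda/3$. Subtract the same expression for the uniform law.

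For $n=3$ the integrand is
\[
 |r'Z+3r''VW|^2+g_{33}V^6+6g_{23}V^4W+2g_{13}V^3Z .
\]
Put $h=6g_{23}-2g_{13}'=4g_{23}-2g_{14}$. The last two terms equal
\[
 -6g_{13}V^2W^2-\tfrac15h'V^6+\tfrac d{dt}\big(2g_{13}V^3W+\tfrac15hV^5\big).
\]
Here $5g_{33}-h'=g_{33}-2g_{24}+2g_{15}=\lambda$, and the boundary terms are the same for all admissible laws.
\end{proof}

\section{Derivation of sufficiency}\label{B}

The difficulty is the case $\lambda<0$, in which \eqref{id2} and \eqref{id3} contain a negative term. We control it by comparison with a motion along a straight line.

\begin{lemma}\label{line}
Let $a>0$, $s_0\in\R$ and $q(s)=a^2+(s-s_0)^2$. Every law that is admissible for $n=2$ satisfies
\begin{align}
 \int_Iq(\sigma)^2W^2dt&\ge\frac{4a^2}3\int_I(V^4-1)\,dt,\label{L1}\\
 \int_Iq(\sigma)^2V^2W^2dt&\ge\frac{12a^2}{25}\int_I(V^6-1)\,dt.\label{L2}
\end{align}
Inequality \eqref{L1} is strict unless the law is uniform.
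\end{lemma}

\begin{proof}
Take $n=2$ and the arc in $\R^1$ with $r'=q$. It has $f=0$ and $\lambda=q'^2-2qq''=-4a^2$. By \eqref{basic} it is strictly optimal, and then \eqref{id2} gives \eqref{L1}.

Next regard speeds as functions of $s$. Let $U\in H^1(I)$ be positive and equal to $1$ at both ends. If $\int_IU^{-2/3}ds=T$, then $U^{2/3}$ is the speed of an admissible law. For this law, \eqref{L1} reads
\begin{equation}\label{LU}
 \int_Iq^2U'^2ds\ge3a^2\int_I(U^2-1)\,ds .
\end{equation}
The same inequality holds if only $\int_IU^{-2/3}ds\ge T$. To see this, put $U_\theta=\max(U,\theta)$ and choose $\theta\in[0,1]$, by continuity, so that $\int_IU_\theta^{-2/3}ds=T$. Then apply \eqref{LU} to $U_\theta$ and use $|U_\theta'|\le|U'|$ and $U_\theta\ge U$.

For the given law take $U=V^{5/2}$. Since $\int_IV^{-1}ds=T$, Jensen's inequality gives $\int_IU^{-2/3}ds=\int_IV^{-5/3}ds\ge T$. So \eqref{LU} applies. Finally $U'^2ds=\frac{25}4V^2W^2dt$ and $\int_I(U^2-1)\,ds=\int_I(V^6-1)\,dt$, which gives \eqref{L2}.
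\end{proof}

\subsection{Minimum acceleration: Proposition \ref{main}(a)}\label{B1}

Assume \eqref{E}. If $\lambda\ge0$, then \eqref{id2} and \eqref{jensen} give $\Delta\ge\int v^2W^2dt$. This is positive for every nonuniform law.

Let $\lambda=-c<0$. Since $|r''|\ge|v'|$,
\[
 -c=3|r''|^2-(v^2)''\ge v'^2-2vv'' .
\]
In particular $v''>0$. Let $s_0\in I$ be the point where $v$ takes its minimum $v_0$. For $s>s_0$ we have $v'>0$ and
\[
 \Big(\frac{v'^2+c}{v}\Big)'=\frac{v'\,(2vv''-v'^2-c)}{v^2}\ge0 .
\]
Hence $v'^2\ge(c/v_0)(v-v_0)$. Integrating, and arguing symmetrically for $s<s_0$, we obtain
\[
 v(s)\ge v_0+\frac c{4v_0}(s-s_0)^2=\frac c{4v_0}\,q(s),\qquad a^2=\frac{4v_0^2}c .
\]
For a nonuniform admissible law, \eqref{L1} now gives
\[
 \int_Iv^2W^2dt>\frac{c^2}{16v_0^2}\cdot\frac{4a^2}3\int_I(V^4-1)\,dt=\frac c3\int_I(V^4-1)\,dt .
\]
By \eqref{id2}, $\Delta>0$. \qed

\medskip
We also verify Note 3. An arc of $\mathcal A_{2,L}$ satisfies \eqref{E}. For $\phi$ vanishing at the ends, the first variation of \eqref{id2} is $2[g_{12}\dot\phi]_{\partial I}$, so $g_{12}=0$ at both ends. Conversely, under these conditions the boundary term in \eqref{id2} vanishes for every law. Integrating $\lambda=3g_{22}-2g_{12}'$ over $I$ gives $\lambda\ge0$, and so $\Delta\ge0$.

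\subsection{Minimum jerk with the Euclidean arc: Proposition \ref{main}(b)}

Assume \eqref{E} and $|r'|=1$. Let $k=|r''|$ be the curvature and put $m=k^2$. Repeated differentiation of $g_{11}=1$ and $g_{22}=m$ gives
\begin{gather*}
 g_{12}=0,\qquad g_{13}=-m,\qquad g_{23}=\tfrac12m',\\
 g_{14}=-\tfrac32m',\qquad g_{24}=\tfrac12m''-g_{33},\qquad g_{15}=g_{33}-2m''.
\end{gather*}
Thus $\lambda=5(g_{33}-m'')$, and \eqref{id3} becomes
\begin{equation}\label{eu}
 \Delta=\int_I\big(Z^2+15mV^2W^2\big)dt+\frac\lambda5D,\qquad D=\int_I(V^6-1)\,dt\ge0 .
\end{equation}
If $\lambda\ge0$, strict optimality follows at once.

Let $\lambda<0$. Replacing $r(s)$ by $\ell\,r(s/\ell)$ preserves unit speed and multiplies $\lambda$ by $\ell^{-4}$. We may therefore assume $\lambda=-5$, that is, $m''=1+g_{33}$. This forces the curvature to grow away from its minimum, as follows.

\begin{lemma}\label{curv}
Let $s_0\in I$ be the minimum point of $m$, and put $x=\frac{25}{36}(s-s_0)^2$. Then $m\ge\frac12x+\frac5{16}x^2$ on $I$.
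\end{lemma}

\begin{proof}
By symmetry it is enough to consider $s>s_0$. Put $k_0=k(s_0)$. As $m$ is strictly convex, we have $k>k_0$ and $k'>0$ there. The vectors $r'$ and $r''/k$ are orthonormal, and the components of $r'''$ along them are $-k^2$ and $k'$. So $g_{33}\ge k^4+k'^2$, and $m''=1+g_{33}$ gives
\[
 2kk''+k'^2\ge1+k^4 .
\]
Multiply by $k'$ and integrate from $s_0$, dropping the nonnegative boundary term:
\begin{equation}\label{kk}
 kk'^2\ge(k-k_0)+\tfrac15(k^5-k_0^5)\ge(k-k_0)\big(1+\tfrac15k^4\big).
\end{equation}

Define
\[
 S=\int_{k_0}^k\sqrt{\frac y{y-k_0}}\,dy .
\]
We claim that $S\le\frac65k$. If $k_0=0$, then $S=k$. Otherwise write $k=k_0\cosh^2u$, which gives
\[
 S/k=\tanh u+u\cosh^{-2}u .
\]
The derivative of the right side is $2(1-u\tanh u)\cosh^{-2}u$. Its maximum is therefore attained at the positive root $u_*$ of $u\tanh u=1$, and the maximal value is $u_*$. The inequality $u_*<\frac65$ is equivalent to $\tanh\frac65>\frac56$, that is, to $e^{12}>11^5$. This holds because $e^{12}>162000>161051=11^5$.

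Put $K=\frac56S\le k$ and $\tau=\frac56(s-s_0)$. By \eqref{kk},
\[
 \frac{dK}{d\tau}=\frac{dS}{ds}\ge\sqrt{1+k^4/5}\ge\sqrt{1+K^4/5},\qquad K|_{\tau=0}=0 .
\]
Separation of variables shows that the solution $K_*$ of $dK_*/d\tau=\sqrt{1+K_*^4/5}$, $K_*(0)=0$, exists on this range of $\tau$ and satisfies $K_*\le K$.

The function $\mu=K_*^2\le m$ solves $\mu_{\tau\tau}=2+\frac65\mu^2$ with zero initial data. Successive integration gives first $\mu\ge\tau^2$, then $\mu\ge\tau^2+\tau^6/25$, and then, with $x=\tau^2$,
\[
 m\ge\mu\ge x+\frac{x^3}{25}+\frac{2x^5}{1875}.
\]
Since $x^4\ge15x^2-\frac{225}4$, it follows that
\[
 \frac mx-\frac12\ge\frac{11}{25}+\frac7{125}x^2\ge\frac5{16}x .
\]
The last step holds because $4\cdot\frac{11}{25}\cdot\frac7{125}=0.09856>0.0977>\big(\frac5{16}\big)^2$.
\end{proof}

Take $a^2=\frac{144}{125}$ in Lemma \ref{line}. Lemma \ref{curv} then says
\[
 15m+3\ge3\big(1+\tfrac54x\big)^2=3q^2/a^4 .
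\]
By \eqref{L2},
\begin{equation}\label{s1}
 \int_I(15m+3)V^2W^2dt\ge\frac{36}{25a^2}D=\frac54D .
\end{equation}

The constant $3$ added to the weight is supplied by the term $Z^2$. Expand $\int_I\big(Z+\frac12(V^3-1)\big)^2dt\ge0$, using
\[
 \int_IZ(V^3-1)\,dt=-3\int_IV^2W^2dt,\qquad (V^3-1)^2=(V^6-1)-2(V^3-1).
\]
The result is
\begin{equation}\label{s2}
 \int_IZ^2dt\ge3\int_IV^2W^2dt-\frac14D+\frac12\int_I(V^3-1)\,dt .
\end{equation}
Inserting \eqref{s2} and \eqref{s1} into \eqref{eu}, with $\lambda=-5$, gives
\[
 \Delta\ge\frac12\int_I(V^3-1)\,dt .
\]
By \eqref{jensen}, this is positive unless the law is uniform. \qed

\subsection{Proof of Proposition \ref{jerk}}\label{B3}

In \eqref{id3} we have
\[
 |r'Z+3r''VW|^2=(vZ+3v'VW)^2+9|r''_\perp|^2V^2W^2 .
\]
The hypotheses and \eqref{jensen} therefore give $\Delta\ge\int(vZ+3v'VW)^2dt$. If this integral is zero, then $v(\sigma)^3W$ is constant. Since $W$ vanishes at the ends, $W\equiv0$ and the law is uniform. \qed

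\section{Circles and logarithmic spirals}\label{C}

Below, $\chi\in C_c^\infty(-1,1)$ is a fixed real function with $\chi(0)=1$.

\subsection{Proof of Proposition \ref{shapes}(a)}\label{C1}

Let $r=e^{is}$ and $d=\sigma-t$. Then $f=r$, so $2f\cdot w=-|w|^2=-2(1-\cos d)$. Also
\[
 \operatorname{Im}(\bar w\dot w)=(1+\dot\sigma)(1-\cos d)=|w|^2+\frac d{dt}(d-\sin d).
\]
Extend $w$ by zero and let $\hat w$ be its unitary Fourier transform. Integrating the last identity gives $\int(\xi-1)|\hat w|^2d\xi=0$. By \eqref{basic},
\[
 \Delta=\int_\R\big(\xi^{2n}-1-2n(\xi-1)\big)|\hat w(\xi)|^2d\xi .
\]
The weight is positive for $\xi\ne1$, so $\Delta>0$ unless $w\equiv0$. For a helix, the axial coordinate adds a nonnegative multiple of $\int(\sigma^{(n)})^2dt$ to $\Delta$. \qed

\subsection{Proof of Proposition \ref{shapes}(b)}\label{C2}

Let $\alpha=\beta+i=i(1-i\beta)$ and $r=e^{\alpha s}$. Then
\[
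 f=(-1)^n\alpha^{2n-1}r'=-i\,|\alpha|^{2n-1}e^{-i(2n-1)\arctan\beta}\,r' .
\]
So \eqref{E} holds exactly when $(2n-1)\arctan\beta=j\pi$ for an integer $j$. In that case $f=(-1)^{j+1}|\alpha|^{2n-1}\,ir'$.

\emph{Odd $j$.} Here $f(t)\cdot r'(s)=|\alpha|^{2n+1}e^{\beta(s+t)}\sin(s-t)$. Since $w(t)=\int_t^{\sigma(t)}r'(s)\,ds$,
\[
 \int_If\cdot w\,dt=|\alpha|^{2n+1}\iint_\Omega e^{\beta(s+t)}\sin|s-t|\,ds\,dt,
\]
where $\Omega$ is the region between the diagonal and the graph of $\sigma$. On the part $\sigma(t)<s<t$, integrate first in $s$. The other part is $\sigma^{-1}(s)<t<s$, because $\sigma$ is increasing, and there we integrate first in $t$. Each inner integral is a positive multiple of $\int_0^be^{-\beta u}\sin u\,du$ for some $b\ge0$, and so is nonnegative. Hence $\Delta\ge\int|w^{(n)}|^2dt$, and the arc is strictly optimal.

\emph{Even $j$.} Here $f\cdot r''=-|\alpha|^{2n-1}|r'|^2$. On $I=[-R,R]$ take $\phi=e^{-\beta t}\chi(t/R)$, so that $\phi r'=\alpha e^{it}\chi(t/R)$. Then
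\[
 Q(\phi)=|\alpha|^2R\Big[(1-|\alpha|^{2n-1})\int\chi^2+O(1/R)\Big].
\]
This is negative for large $R$, since $|\alpha|>1$. A shift of the parameter acts on the spiral by a similarity, so every sufficiently long arc is unstable. \qed

\medskip
The value $j=2$ is available for every $n\ge3$. This proves Proposition \ref{main}(d) for the affine, center-affine and similarity arcs and for the polar angle.

\subsection{Euclidean, equi-affine and equi-center-affine spirals}\label{C3}

Let $r=s^\alpha$ for $s>0$, where $\alpha=p+i\omega$ and $\omega>0$. Then
\[
 r\times r'=\omega s^{2p-1},\qquad|r'|=|\alpha|s^{p-1},\qquad r'\times r''=|\alpha|^2\omega s^{2p-3}.
\]
After a dilation, $s$ is therefore the equi-center-affine arc for $p=\frac12$, the Euclidean arc for $p=1$, and the equi-affine arc for $p=\frac32$. We construct an unstable solution for $p=\frac12$, $n\ge3$, and for $p\in\{1,\frac32\}$, $n\ge4$.

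Put
\[
 P=\prod_{j=1}^{2n-1}|\alpha-j|,\qquad\Theta(\omega)=\sum_{j=1}^{2n-1}\arctan\frac{j-p}\omega .
\]
Since $\alpha-j=i\big(\omega+i(j-p)\big)$, we have $f=-iPe^{i\Theta}s^{1-2n}r'$. In the stated cases $\Theta(0+)\ge5\pi/2$ and $\Theta(\infty)=0$. Choose $\omega$ with $\Theta(\omega)=2\pi$. Then \eqref{E} holds and
\[
 f\cdot r''=-\omega P\,s^{-2n}|r'|^2 .
\]
On $I=[e^{-R},e^R]$ take $\phi=t^{\,n+1/2-p}\chi(R^{-1}\ln t)$. Then $\phi r'=\alpha\,t^{\,n-1/2+i\omega}\chi(R^{-1}\ln t)$, and
\[
 Q(\phi)=|\alpha|^2R\Big[(H-\omega P)\int\chi^2+O(1/R)\Big],\qquad
 H=\prod_{j=1}^n\big((j-\tfrac12)^2+\omega^2\big).
\]
It remains to prove $\omega P>H$. With $y=4\omega^2$,
\begin{equation}\label{ratio}
 \frac{\omega^2P^2}{H^2}=\prod_{j=0}^{2n-1}\frac{y+l_j^2}{y+h_j^2},
\end{equation}
where $l_0=0$, $l_j=2|j-p|$ for $j\ge1$, and $h_j=2\lfloor j/2\rfloor+1$. For $j\ge4$ we have $l_j\ge2j-3\ge h_j$, so these factors are at least $1$. To bound $y$ from below we use $\arctan(c/\omega)\ge\pi/2-\omega/c$ for $c>0$.

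\emph{Case $p=\frac12$.} The terms $j=1,\dots,5$ of $\Theta$ give $2\pi>\frac{5\pi}2-4\omega$, so $y>\pi^2/16>\frac12$. The first six factors of \eqref{ratio} have product
\[
 \frac{y(y+49)(y+81)}{(y+1)(y+9)(y+25)} .
\]
The numerator exceeds the denominator by $95y^2+3710y-225>0$.

\emph{Cases $p=1$ and $p=\frac32$.} The terms $j=1,2$ of $\Theta$ have a nonnegative sum. The terms $j=3,\dots,7$ give $2\pi>\frac{5\pi}2-2\omega$, so $y>\pi^2/4>2$. For $p=\frac32$ the first eight factors of \eqref{ratio} have product
\[
 \frac{y(y+81)(y+121)}{(y+9)(y+25)(y+49)} .
\]
The numerator exceeds the denominator by $119y^2+7910y-11025>0$ when $y>2$. For $p=1$ and the same $y$ the product is larger. Indeed, the factors $(y+l_1^2)(y+l_2^2)=(y+1)^2$ are replaced by $y(y+4)>(y+1)^2$, and $l_3,\dots,l_7$ increase.

Thus $Q(\phi)<0$ for large $R$ in all the stated cases. \qed

\section{The two remaining equi-affine cases}\label{D}

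\subsection{Minimum jerk with the planar equi-affine arc}\label{D1}

The spiral of Example \ref{ex:bright} is optimal, so a different curve is needed. We construct solutions that degenerate to a reversal of direction on a line, and show that the limit is unstable. In this subsection the parameter of the curve is denoted by $t$.

\emph{A family of solutions.} Write $u=r'=(X,Y)$ and $v=|u|$. For small $\delta>0$ consider the system
\begin{equation}\label{sys}
 u''=\frac bv\,u,\qquad b'=vz,\qquad z'=\frac{2\delta^2b}{v^5}-\frac{b^2}{2v^2},
\end{equation}
with initial data
\[
 u(0)=(\delta,0),\qquad u'(0)=(0,1),\qquad b(0)=\delta^2,\qquad z(0)=0 .
\]
The solution is analytic. The functions $X$ and $b$ are even, $Y$ and $z$ are odd, and $r'\times r''\equiv\delta$. After a dilation, $t$ is thus the equi-affine arc.

Let $\mathbf e=u/v$ and let $\mathbf e^\perp$ be its rotation by $\pi/2$, so that $\mathbf e'=\delta v^{-2}\mathbf e^\perp$. Then
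\begin{gather*}
 r''=v'\mathbf e+\delta v^{-1}\mathbf e^\perp,\qquad r'''=b\,\mathbf e,\\
 r^{(4)}=b'\mathbf e+\delta bv^{-2}\mathbf e^\perp,\qquad\mathbf e\cdot r^{(5)}=b''-\delta^2bv^{-4}.
\end{gather*}
Hence $\lambda=b^2+2v^2z'-4\delta^2bv^{-3}=0$, and \eqref{E} holds with $n=3$.

\emph{Uniform estimates.} Let $t_0=10^{-3}$, $0<\delta\le t_0$ and $\rho=\sqrt{\delta^2+t^2}$. Consider the maximal subinterval $[0,t_1)$ of $[0,t_0)$ on which the solution exists and $\delta^2/2<b<v$. There $0<b/v<1$, so
\begin{equation}\label{XY}
 \delta\le X\le\delta\cosh t,\qquad t\le Y\le\sinh t,\qquad\rho\le v\le2\rho .
\end{equation}
Put $G(t)=2\delta^2\int_0^tb\rho^{-5}$. This function increases and $z\le G$. Therefore
\[
 b\le\delta^2+2t\rho G\le\rho^2(1+2G),\qquad (1+2G)'\le4\delta^2\rho^{-3}(1+2G).
\]
Since $\int_0^t\delta^2\rho^{-3}=t/\rho\le1$, we get $1+2G\le e^4$ and $b\le e^4\rho^2$.

For a lower bound, note that $z'\ge\delta^4/(32\rho^5)-e^8\rho^2/2$ and
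\[
 \int_0^t\delta^4\rho^{-5}=\frac t\rho-\frac{t^3}{3\rho^3}\ge\frac{2t}{3\rho}.
\]
This gives
\[
 z\ge\frac t\rho\Big(\frac1{48}-\frac{e^8\rho^3}2\Big)\ge\frac t{50\rho},
\]
and so $b'\ge t/50$. Altogether,
\begin{equation}\label{bz}
 \delta^2+\frac{t^2}{100}\le b\le e^4\rho^2<\frac v2,\qquad0\le z\le e^4 .
\end{equation}
These bounds strictly improve the assumed ones and keep the solution in a compact subset of $\{u\ne0\}$. Hence $t_1=t_0$, and \eqref{XY} and \eqref{bz} hold on $[0,t_0]$.

\emph{The limit.} On each $[\eta,t_0]$ with $\eta>0$, the states $(u,u',b,z)$ lie in a compact subset of $\{u\neq0\}$ that does not depend on $\delta$. Along some sequence $\delta\to0$ they therefore converge, locally uniformly on $(0,t_0]$, to a solution of \eqref{sys} with $\delta=0$.

The limit has $X=0$ and $Y>0$, and it also has $\lambda=0$. Thus $YY^{(5)}=0$, and $Y$ is a polynomial of degree at most $4$. Since $Y''=b$, the bounds \eqref{XY} and \eqref{bz} force
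\[
 Y=t+ct^4\quad\text{with } c>0 .
\]
Together with $b=12ct^2$ and $z=24c/(1+ct^3)$, this solves the limit system on all of $(0,\infty)$.

Fix any $R>0$. By continuous dependence and parity, the solutions of our sequence eventually exist on $[-R,R]$, and
\begin{equation}\label{conv}
 u\to(0,Y_0)\ \text{ in }C^2[-R,R],\qquad Y_0(t)=t\,(1+c|t|^3).
\end{equation}
Near $t=0$ the convergence follows from the initial data and the bound $|u''|=b\le e^4\rho^2$.

\emph{Instability.} Since $\lambda=0$, identity \eqref{id3} gives
\[
 Q(\phi)=\int\big(|u\phi'''+3u'\phi''|^2-6(u\cdot u'')\phi''^2\big)dt .
\]
By \eqref{conv}, for each fixed $\phi\in C_c^\infty(-R,R)$ this tends to
\[
 Q_0(\phi)=\int\big((Y_0\phi'''+3Y_0'\phi'')^2-6Y_0Y_0''\phi''^2\big)dt .
\]
For a smooth scalar function $Y$ put $\Lambda=Y''^2-2Y'Y'''+2YY^{(4)}$. Expanding $(Y\phi)'''$ and integrating by parts gives
\[
 \int\big((Y\phi)'''\big)^2=\int\Big((Y\phi'''+3Y'\phi'')^2-6YY''\phi''^2+3\Lambda\phi'^2-YY^{(6)}\phi^2\Big).
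\]
Write the last term as $\int Y'''(Y\phi^2)'''$. In this form the identity extends by density to $Y\in H^4(-R,R)$, and in particular to $Y_0$. For $Y_0$ we have $\Lambda=0$ almost everywhere and $Y_0'''=24c|t|$. Also $(Y_0\phi^2)'(0)=\phi(0)^2$. Therefore
\[
 Q_0(\phi)=\int\big((Y_0\phi)'''\big)^2dt-48c\,\phi(0)^2 .
\]
Both sides are continuous on $H_0^3(-R,R)$. For $\phi=\chi(t/R)/(1+c|t|^3)$, with $\chi$ as in Appendix \ref{C}, we have $Y_0\phi=t\chi(t/R)$ and
\[
 Q_0(\phi)=R^{-3}\int\big((x\chi(x))'''\big)^2dx-48c .
\]
Fix $R$ so large that this is negative. Then fix a smooth compactly supported approximation of $\phi$ for which $Q_0$ is still negative. For small $\delta$ in our sequence $Q$ is negative on it, and the arc is unstable. \qed

\subsection{The spatial equi-affine arc}\label{D2}

Let $n\ge3$. Take an unstable spiral arc $r_0$ from \ref{C2}, with a function $\phi$ such that $Q(\phi)<0$. Since $r_0'\times r_0''\ne0$, the condition $\det(\Gamma_0',\Gamma_0'',\Gamma_0''')=1$ for $\Gamma_0=(r_0,z_0)$ is a nonsingular linear equation of third order in $z_0$. Fix a solution on $I$.

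For a space curve $\Gamma=(\gamma,z)$, with $\gamma$ planar, consider the system
\begin{gather*}
 \gamma'\cdot\gamma^{(2n)}+\varepsilon^2z'z^{(2n)}=0,\qquad
 \gamma'\times\gamma^{(2n)}=r_0'\times r_0^{(2n)},\\
 \frac{d^{2n-3}}{ds^{2n-3}}\det(\Gamma',\Gamma'',\Gamma''')=0 .
\end{gather*}
Prescribe, at one end of $I$, the same derivatives of orders $0,\dots,2n-1$ as those of $\Gamma_0$.

The system is linear in $\Gamma^{(2n)}$. For $\varepsilon=0$ it is solved by $\Gamma_0$, and along $\Gamma_0$ its coefficient matrix has determinant $|r_0'|^2(r_0'\times r_0'')\ne0$. For small $\varepsilon>0$ there is therefore an analytic solution on $I$, and it tends to $\Gamma_0$ in $C^{2n}$ as $\varepsilon\to0$. The third equation and the initial data give $\det(\Gamma',\Gamma'',\Gamma''')\equiv1$.

The arc $r=(\gamma,\varepsilon z)$ satisfies \eqref{E} and $\det(r',r'',r''')=\varepsilon$. It tends to $(r_0,0)$ in $C^{2n}$, so by \eqref{Q} it has $Q(\phi)<0$ for small $\varepsilon$. Then $\varepsilon^{-1/3}r$ is an unstable solution parametrized by the spatial equi-affine arc. This completes the proof of Proposition \ref{main}(d). \qed

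\begin{thebibliography}{99}
\small
\bibitem{BFBF} D. Bennequin, R. Fuchs, A. Berthoz and T. Flash, \emph{Movement timing and invariance arise from several geometries}, PLoS Comput. Biol. \textbf{5} (2009), e1000426.

\bibitem{BBDW} N. Boulanger, F. Buisseret, F. Dierick and O. White, \emph{The two-thirds power law derived from a higher-derivative action}, arXiv:2405.15503 (2024).

\bibitem{Br} I. Bright, thesis, Weizmann Institute of Science, 2006; cited as reported in \cite{P}.

\bibitem{FH} T. Flash and N. Hogan, \emph{The coordination of arm movements: an experimentally confirmed mathematical model}, J. Neurosci. \textbf{5} (1985), 1688--1703.

\bibitem{HS} D. Huh and T. J. Sejnowski, \emph{Spectrum of power laws for curved hand movements}, Proc. Natl. Acad. Sci. USA \textbf{112} (2015), E3950--E3958.

\bibitem{LTV} F. Lacquaniti, C. Terzuolo and P. Viviani, \emph{The law relating the kinematic and figural aspects of drawing movements}, Acta Psychol. \textbf{54} (1983), 115--130.

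\bibitem{MBF} Y. Meirovitch, D. Bennequin and T. Flash, \emph{Geometrical invariance and smoothness maximization for task-space movement generation}, IEEE Trans. Robot. \textbf{32} (2016), 837--853.

\bibitem{PS} F. E. Pollick and G. Sapiro, \emph{Constant affine velocity predicts the 1/3 power law of planar motion perception and generation}, Vision Res. \textbf{37} (1997), 347--353.

\bibitem{P06} F. Polyakov, Ph.D. thesis, Weizmann Institute of Science, 2006; cited as reported in \cite{P}.

\bibitem{P} F. Polyakov, \emph{Affine differential geometry and smoothness maximization as tools for identifying geometric movement primitives}, arXiv:1409.0675 (2014). Numbering refers to the version of January 2016.

\bibitem{PSDAF} F. Polyakov, E. Stark, R. Drori, M. Abeles and T. Flash, \emph{Parabolic movement primitives and cortical states: merging optimality with geometric invariance}, Biol. Cybern. \textbf{100} (2009), 159--184.

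\bibitem{PH} H. Pottmann and M. Hofer, \emph{A variational approach to spline curves on surfaces}, Comput. Aided Geom. Design \textbf{22} (2005), 693--709.

\bibitem{RF} M. J. E. Richardson and T. Flash, \emph{Comparing smooth arm movements with the two-thirds power law and the related segmented-control hypothesis}, J. Neurosci. \textbf{22} (2002), 8201--8211.

\bibitem{TJ} E. Todorov and M. I. Jordan, \emph{Smoothness maximization along a predefined path accurately predicts the speed profiles of complex arm movements}, J. Neurophysiol. \textbf{80} (1998), 696--714.

\bibitem{V} D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter and M. Diehl, \emph{Time-optimal path tracking for robots: a convex optimization approach}, IEEE Trans. Automat. Control \textbf{54} (2009), 2318--2327.
\end{thebibliography}

\end{document}
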